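\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\deff}{d_{\mathrm{eff}}^{\lambda}}
\newcommand{\smax}{s_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{A Hold-Out Proof for Recursive Nystr\"om Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Musco and Musco that recursive ridge
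leverage score sampling approximates any $n\times n$ kernel matrix to spectral
error $\lambda$ in time linear in $n$. The difficult step is to show that scores
estimated from a random half of the data have a small sum. The original proof
reweights the data by an infinite iteration and applies matrix concentration to
the limit. We replace both parts with a scalar argument: \emph{hold out a third
of the half sample, and condition in two ways}. We obtain the theorem for the
original algorithm, with the original constants, once the sum inside one
logarithm is truncated. An example shows that the theorem is false without this
repair.
\end{abstract}

\section{Introduction}

Kernel methods work with an $n\times n$ positive semidefinite matrix $\bv K$ that
has one entry for each pair of data points. For large $n$ one cannot afford to
look at all of these entries. The Nystr\"om method \cite{WS01} looks only at the
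columns of a few \emph{landmark} points and builds a low-rank approximation
$\bv{\tilde K}$ from them. The question is how to find good landmarks without
reading the rest of $\bv K$.

\subsection{Kernel approximation in linear time}

Alaoui and Mahoney \cite{AM15} proposed sampling landmarks by their \emph{ridge
leverage scores}, which add up to the effective dimension
$\deff=\tr(\bv K(\bv K+\lambda\bv I)^{-1})$. Musco and Musco \cite{MM17}, building
on \cite{CLM15,CMM17}, made this efficient for every kernel. Their algorithm
recursively finds landmarks for a random half of the data and uses them to
estimate all the scores. Their main theorem says that, with probability
$1-3\delta$, a budget of $s=384\,\deff\log(\deff/\delta)$ landmarks gives
$\norm{\bv K-\bv{\tilde K}}\le\lambda$, at a cost of $O(ns)$ kernel evaluations
and $O(ns^2)$ other operations.

Discarding half of the data can only raise the scores, and it can raise a single
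score by an arbitrary factor. The heart of the theorem is that the resulting
sampling probabilities still have a small sum. Cohen et al.\ \cite{CLM15} gave
two arguments for statements of this kind. The first is a short leave-one-out
calculation. It bounds only an expectation, so Markov's inequality would cost a
factor $1/\delta$. The second gives high probability and is the one used in
\cite{MM17}. It repeatedly lowers the weights of points with large scores, shows
that the weights converge and that few of them change, applies matrix
concentration to the reweighted data, and transfers the result back. We know of no
earlier proof of the theorem that avoids this construction.

Later work reaches related guarantees with other algorithms. The bounds for SQUEAK
\cite{CLV17} and BLESS \cite{RCCR18} have $\log n$ in place of $\log\deff$.
Epperly \cite{Epp26} recently proved high probability spectral norm bounds for
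randomly pivoted Cholesky \cite{CETW25}. That method does not sample by leverage
scores, so its analysis concerns a different statement, and we do not compare the
proofs.

\subsection{Our contributions}

We show that the leave-one-out calculation already contains an exponential tail
bound, so that no reweighting is needed. Split the half sample at random into a
training set and a held-out set, and score points against the training set.
\emph{Given the half sample}, the held-out points have a small expected total
score, by leave-one-out. \emph{Given the training set}, they are an independent
sample of all the remaining points, so their total is unlikely to be small unless
the full total is. Jensen's inequality joins these two observations. This is
Lemma~\ref{lem:holdout}, and neither its statement nor its proof involves a
matrix.

The ingredients have precedents. The leave-one-out step is that of
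\cite[Theorem~1]{CLM15}; compare the sampling lemma of G\"artner and Welzl
\cite{GW01}. Averaging over hold-out sets by Jensen's inequality is familiar from
cross-validation \cite{BKL99}. The closest result to Lemma~\ref{lem:holdout} is
due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ23}, who turn
leave-one-out bounds into high probability risk bounds using martingales along the
prefixes of an i.i.d.\ sample. For losses that decrease as the sample grows, their
theorem yields an i.i.d.\ analogue of the lemma. Our contribution is the proof by a
single random split, and its use in place of reweighting.

\subsection{Paper outline}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:rls} reviews sampling
by ridge leverage scores. Section~\ref{sec:recursive} proves the hold-out lemma and
then the main result, Theorem~\ref{thm:main}. The algorithms, the routine
Lemmas~\ref{lem:sample}, \ref{lem:nystrom} and \ref{lem:compute}, and the plan of
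inducting on the recursion come from \cite{MM17}; we prove everything we use from
there. The only imported results are the scalar Chernoff bound and the matrix
Bernstein inequality, both of which the original proof also uses. The latter now
enters only through the standard sampling bound of Appendix~\ref{app:sampling}.
Appendix~\ref{app:examples} explains the corrections that the printed statement
needs.

\section{Preliminaries}\label{sec:prelim}

Fix a positive semidefinite $\bv K\in\R^{n\times n}$ and $\lambda>0$. Reading an
entry of $\bv K$ is one kernel evaluation. For the analysis only, write
$\bv K=\bv B\bv B^T$, where $\bv B\in\R^{n\times n}$ has rows
$\bv b_1^T,\dots,\bv b_n^T$. We identify the data points with
$[n]=\{1,\dots,n\}$. Logarithms are natural. The symbol $\preceq$ denotes the
positive semidefinite order, which inversion reverses on positive definite
matrices. We use the Chernoff bound in the following form: if $Z$ is a sum of
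independent indicators and $\E Z\le\mu$, then for $x>0$,
\begin{equation}\label{eq:chernoff}
\Pr[Z\ge\mu+x]\le e^{-x^2/(2\mu+x)}.
\end{equation}

\subsection{Nystr\"om approximation}

A \emph{sampling matrix} $\bv S\in\R^{n\times s}$ has as its columns positive
multiples of distinct standard basis vectors $\bv e_i$, one for each landmark. It
defines the approximation
$\bv{\tilde K}=\bv K\bv S(\bv S^T\bv K\bv S)^+\bv S^T\bv K$, which is stored
through the factors $\bv K\bv S$ and $(\bv S^T\bv K\bv S)^+$. The matrix
$\bv B^T\bv S(\bv S^T\bv K\bv S)^+\bv S^T\bv B$ is the orthogonal projection onto
the row span of $\bv S^T\bv B$. Hence
\begin{equation}\label{eq:residual}
\bv K-\bv{\tilde K}=\bv B\bv Q\bv B^T,
\qquad\text{where $\bv Q$ projects orthogonally onto $\ker(\bv S^T\bv B)$.}
\end{equation}

\section{The RLS-Nystr\"om method}\label{sec:rls}

\subsection{Ridge leverage scores and their sum}

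\begin{definition}[Scores against a subset]
For $U\subseteq[n]$ and any $i\in[n]$, let
\[
\bv M(U)=\lambda\bv I+\sum_{j\in U}\bv b_j\bv b_j^T
\qquad\text{and}\qquad
l_i(U)=\bv b_i^T\bv M(U)^{-1}\bv b_i .
\]
\end{definition}

Since $\bv B(\bv B^T\bv B+\lambda\bv I)^{-1}\bv B^T=\bv K(\bv K+\lambda\bv I)^{-1}$,
the numbers $l_i([n])$ are the $\lambda$-ridge leverage scores of $\bv K$
\cite{AM15}, and their sum is $\deff$.

\begin{fact}\label{fact:scores}
For every $U\subseteq[n]$:
\begin{enumerate}
\item[(a)] If $U\subseteq T$, then $l_i(U)\ge l_i(T)$ for all $i$.
\item[(b)] If $i\in U$ and $x=l_i(U\setminus\{i\})$, then $l_i(U)=x/(1+x)\le1$.
\item[(c)] $\sum_{i\in U}l_i(U)\le\deff$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (a) holds because $\bv M(U)\preceq\bv M(T)$, and (b) is the Sherman--Morrison
formula. The sum in (c) equals
$\tr\big(\bv M(U)^{-1}(\bv M(U)-\lambda\bv I)\big)=n-\lambda\tr\bv M(U)^{-1}$,
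which is largest when $U=[n]$.
\end{proof}

\subsection{The basic sampling step}

\begin{algorithm}[H]
\caption{\textsc{Sample}$(X,\tilde l,\delta)$}\label{alg:sample}
{\bf input}: $X\subseteq[n]$, score estimates $(\tilde l_i)_{i\in X}$,
$\delta\in(0,1/32)$\\
{\bf output}: sampling matrix $\bv S$ with landmarks in $X$
\begin{algorithmic}[1]
\State $\sigma:=\max\{1,\sum_{i\in X}\tilde l_i\}$.
\State $p_i:=\min\{1,\,16\,\tilde l_i\log(\sigma/\delta)\}$ for $i\in X$.
\State \Return $\bv S$, containing the column $\bv e_i/\sqrt{p_i}$ with
probability $p_i$, independently for $i\in X$.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy bounds}

For a sampling matrix, put $\bv M(\bv S)=\lambda\bv I+\bv B^T\bv S\bv S^T\bv B$.
We say that $\bv S$ \emph{approximates} $X$ if
\[
\tfrac12\bv M(X)\preceq\bv M(\bv S)\preceq\tfrac32\bv M(X).
\]

\begin{lemma}\label{lem:sample}
If $\tilde l_i\ge l_i(X)$ for all $i\in X$, then the output of
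Algorithm~\ref{alg:sample} approximates $X$ with probability at least
$1-\frac32\delta$.
\end{lemma}

This is a direct application of matrix Bernstein, written out in
Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:nystrom}
If $\bv S$ approximates $[n]$, then
$\bv{\tilde K}\preceq\bv K\preceq\bv{\tilde K}+\lambda\bv I$.
\end{lemma}

\begin{proof}
For $\bv x\in\ker(\bv S^T\bv B)$ we have
$\frac12(\norm{\bv B\bv x}^2+\lambda\norm{\bv x}^2)\le\bv x^T\bv M(\bv S)\bv x
=\lambda\norm{\bv x}^2$. So $\norm{\bv B\bv Q}^2\le\lambda$. By
\eqref{eq:residual}, $\bv K-\bv{\tilde K}=(\bv B\bv Q)(\bv B\bv Q)^T$ lies between
$\bv 0$ and $\lambda\bv I$.
\end{proof}

\section{Recursive sampling without reweighting}\label{sec:recursive}

A \emph{half sample} of a finite set $X$ is a subset that contains each element
independently with probability $1/2$. We first bound the scores against a half
sample, then recall how to evaluate scores from $\bv K$, and finally analyze the
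recursion.

\subsection{Bounding estimated scores via a held-out set}

\begin{lemma}[Hold-out lemma]\label{lem:holdout}
For each $i$ in a finite set $X$, let $f_i$ map subsets of $X$ to $[0,1]$, with
$f_i(U)\ge f_i(T)$ whenever $U\subseteq T$. Suppose that
\begin{equation}\label{eq:loo}
\sum_{i\in U}f_i(U\setminus\{i\})\le D\qquad\text{for every }U\subseteq X.
\end{equation}
If $T$ is a half sample of $X$ and $t>0$, then with probability at least
$1-e^{-t}$,
\[
\sum_{i\in X}f_i(T)\le3D+9t .
\]
\end{lemma}

\begin{proof}
The terms with $i\in T$ sum to at most $D$, by monotonicity and \eqref{eq:loo}. To
handle the others, put each element of $T$ into a held-out set $H$ independently
with probability $1/3$. Let $U=T\setminus H$ and
\[
Y=\sum_{i\in X\setminus T}f_i(T),\qquad W=\sum_{i\in H}f_i(U).
\]

\emph{Condition on $T$.} A point $i\in T$ is half as likely to be in $H$ as in
$U$, and this choice is independent of $U\setminus\{i\}$. Therefore
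\begin{equation}\label{eq:givenT}
\E[W\mid T]
=\E\Big[\sum_{i\in H}f_i(U\setminus\{i\})\,\Big|\,T\Big]
=\frac12\E\Big[\sum_{i\in U}f_i(U\setminus\{i\})\,\Big|\,T\Big]\le\frac D2 .
\end{equation}

\emph{Condition on $U$ instead.} The points of $X\setminus U$ now fall
independently into $X\setminus T$ or $H$, with probabilities $3/4$ and $1/4$.
Since $f_i(T)\le f_i(U)$,
\begin{equation}\label{eq:givenU}
\E\big[e^{(Y-4W)/9}\,\big|\,U\big]
\le\prod_{i\in X\setminus U}
\Big(\tfrac34e^{f_i(U)/9}+\tfrac14e^{-4f_i(U)/9}\Big)\le1 .
\end{equation}
The last step holds because $\frac34e^{x/9}+\frac14e^{-4x/9}$ is convex, with
value $1$ at $x=0$ and $0.998\ldots$ at $x=1$.

Finally, $Y$ is determined by $T$. So \eqref{eq:givenT}, Jensen's inequality given
$T$, and \eqref{eq:givenU} yield
\[
\E e^{(Y-2D)/9}\le\E e^{(Y-4\E[W\mid T])/9}\le\E e^{(Y-4W)/9}\le1 .
\]
By Markov's inequality, $\Pr[Y>2D+9t]\le e^{-t}$.
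\end{proof}

\begin{corollary}\label{cor:half}
Let $T$ be a half sample of $X\subseteq[n]$ and let $c,t>0$. With probability at
least $1-e^{-t}$,
\[
\sum_{i\in X}\min\{1,\,c\,l_i(T)\}\le3(c+1)\deff+9t .
\]
\end{corollary}

\begin{proof}
The functions $f_i(U)=\min\{1,c\,l_i(U)\}$ are monotone by
Fact~\ref{fact:scores}(a). For $x\ge0$ we have $(1+x)\min\{1,cx\}\le cx+x$. So
Fact~\ref{fact:scores}(b) gives $f_i(U\setminus\{i\})\le(c+1)\,l_i(U)$ for
$i\in U$, and Fact~\ref{fact:scores}(c) gives \eqref{eq:loo} with $D=(c+1)\deff$.
\end{proof}

The corollary replaces \cite[Lemma~5]{MM17}, which corresponds to $c$ of order
$\log(\deff/\delta)$. We will also use it with constant $c$, to bound the sum
$\sigma$ inside the logarithm.

\subsection{Computing scores from landmarks}

\begin{lemma}\label{lem:compute}
For any sampling matrix $\bv S$ and any $i$,
\[
\bv b_i^T\bv M(\bv S)^{-1}\bv b_i
=\frac1\lambda\Big(\bv K-\bv K\bv S(\bv S^T\bv K\bv S+\lambda\bv I)^{-1}
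\bv S^T\bv K\Big)_{i,i}.
\]
If $\bv S$ has $r$ landmarks, all in a set $X$ of size $m$, then these numbers can
be found for all $i\in X$ with $m(r+1)$ kernel evaluations and $O(m(r+1)^2)$
operations.
\end{lemma}

\begin{proof}
With $\bv C=\bv S^T\bv B$, the Woodbury identity reads
$\lambda\bv M(\bv S)^{-1}=\bv I-\bv C^T(\bv C\bv C^T+\lambda\bv I)^{-1}\bv C$.
This gives the formula. To use it, read $\bv K_{i,i}$ and row $i$ of $\bv K\bv S$
for each $i\in X$, invert one $r\times r$ matrix, where $r\le m$, and evaluate $m$
quadratic forms.
\end{proof}

\subsection{Recursive RLS-Nystr\"om}

Throughout this section,
\[
d=\max\{1,\deff\}\qquad\text{and}\qquad\smax(\delta)=384\,d\log(d/\delta).
\]

\begin{theorem}[Main Result; Theorem 7 of \cite{MM17}]\label{thm:main}
Let $\delta\in(0,1/32)$, and let $\bv S$ be the output of
Algorithm~\ref{alg:recursive} on $X=[n]$. With probability at least $1-3\delta$,
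the matrix $\bv S$ is sampled by overestimates of the $\lambda$-ridge leverage
scores of $\bv K$, has at most $\smax(\delta)$ columns, and gives
\[
\bv{\tilde K}\preceq\bv K\preceq\bv{\tilde K}+\lambda\bv I .
\]
On the same event, computing $\bv S$ and the factors of $\bv{\tilde K}$ takes
$O(n\,\smax(\delta))$ kernel evaluations and $O(n\,\smax(\delta)^2)$ operations.
\end{theorem}

\begin{algorithm}[H]
\caption{\textsc{RecursiveRLS-Nystr\"om}$(X,\delta)$, after \cite{MM17}}
\label{alg:recursive}
{\bf input}: $X\subseteq[n]$, $\delta\in(0,1/32)$, with access to $\bv K$ and
$\lambda$\\
{\bf output}: sampling matrix $\bv S$ with landmarks in $X$
\begin{algorithmic}[1]
\If{$|X|\le192\log(1/\delta)$}
\State \Return the matrix with columns $\bv e_i$, $i\in X$.
\Comment{This is \textsc{Sample} with all $\tilde l_i=1$.}
\EndIf
\State Draw a half sample $T$ of $X$.
\State $\bv{\hat S}:=$ \textsc{RecursiveRLS-Nystr\"om}$(T,\delta/3)$.
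\State $\tilde l_i:=\min\{1,\frac32\bv b_i^T\bv M(\bv{\hat S})^{-1}\bv b_i\}$ for
$i\in X$. \Comment{Computed by Lemma~\ref{lem:compute}.}
\State \Return \textsc{Sample}$(X,\tilde l,\delta)$.
\end{algorithmic}
\end{algorithm}

This is Algorithm~2 of \cite{MM17}, except that each $\tilde l_i$ is capped at $1$
and $\sigma$ is kept at least $1$. These changes affect the probabilities $p_i$
only through the argument of the logarithm. Without the cap the theorem is false,
and without the floor the $p_i$ can be negative. The convention $d\ge1$ is also
made in \cite[proof of Lemma~11]{MM17}, and costs are measured against the landmark
budget as in \cite[Theorem~8]{MM17}. Appendix~\ref{app:examples} shows that the cap
and these two conventions are needed.

The theorem follows from an invariant of the recursion. In it, $d$ always refers to
the full matrix $\bv K$, and the initial call has depth $0$.

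\begin{theorem}\label{thm:invariant}
Let $X\subseteq[n]$ have size $m$ and let $\delta\in(0,1/32)$. With probability at
least $1-3\delta$, Algorithm~\ref{alg:recursive} on $(X,\delta)$ satisfies:
\begin{enumerate}
\item $\tilde l_i\ge l_i(X)$ for all $i\in X$, and the output approximates $X$.
\item For each $j\ge0$, the call at depth $j$, if there is one, receives at most
$(2/3)^jm$ points and returns at most $\smax(\delta/3^j)$ columns.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction on $m$, for all $\delta$ at once. If $m\le192\log(1/\delta)$, then
$\bv M(\bv S)=\bv M(X)$ and $m\le\smax(\delta)$, so both claims hold. Otherwise put
$L=\log(d/\delta)$. Note that $L>\log32>3$ and $e^{-2L}\le\delta^2$.

\medskip\noindent\textbf{The half sample.}
Except with probability $3\delta^2$, we have $|T|\le2m/3$ and
\begin{align}
\sum_{i\in X}\min\{1,\,3\,l_i(T)\}&\le12d+18L,\label{eq:sum1}\\
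\sum_{i\in X}\min\{1,\,108L\,l_i(T)\}&\le3(108L+1)d+18L\le343\,dL.\label{eq:sum2}
\end{align}
Indeed, the size bound fails with probability at most $e^{-m/42}\le\delta^2$ by
\eqref{eq:chernoff}, and the other two bounds are Corollary~\ref{cor:half} with
$t=2L$. Fix such a $T$.

\medskip\noindent\textbf{The recursive call.}
Since $|T|<m$, both claims hold for $(T,\delta/3)$ except with probability
$\delta$. Fix such an outcome. It gives claim 2 for all $j\ge1$. Also,
$\bv{\hat S}$ approximates $T$, so
$l_i(T)\le\frac32\bv b_i^T\bv M(\bv{\hat S})^{-1}\bv b_i\le3\,l_i(T)$. By
Fact~\ref{fact:scores}(a) and (b),
\begin{equation}\label{eq:sandwich}
l_i(X)\le\tilde l_i\le\min\{1,\,3\,l_i(T)\}\qquad\text{for all }i\in X.
\end{equation}

\medskip\noindent\textbf{The final sample.}
By \eqref{eq:sandwich} and Lemma~\ref{lem:sample}, claim 1 holds except with
probability $\frac32\delta$. By \eqref{eq:sandwich} and \eqref{eq:sum1},
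\[
\sigma\le(12+18L)\,d\le e^{5L/4}d .
\]
(At $L=\log32$ we have $12+18L<75<e^{5L/4}$, and the exponential grows faster from
there on.) Thus $\log(\sigma/\delta)\le9L/4$, and so
$p_i\le\min\{1,\,108L\,l_i(T)\}$. By \eqref{eq:sum2}, the expected number of
columns is at most $343\,dL$. By \eqref{eq:chernoff}, the number exceeds
$384\,dL=\smax(\delta)$ with probability at most $e^{-41^2dL/727}\le\delta^2$. This
is claim 2 for $j=0$.

\medskip
The failure probabilities add up to at most $\frac52\delta+4\delta^2<3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:invariant} to $X=[n]$. Together with
Lemma~\ref{lem:nystrom}, it gives everything but the cost. The call at depth $j$
scores at most $(2/3)^jn$ points against at most
$\smax(\delta/3^{j+1})\le(j+2)\smax(\delta)$ landmarks. Since
$\sum_j(2/3)^j(j+2)^2$ converges, Lemma~\ref{lem:compute} bounds the total by
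$O(n\,\smax(\delta))$ kernel evaluations and $O(n\,\smax(\delta)^2)$ operations.
Forming $\bv K\bv S$ and $(\bv S^T\bv K\bv S)^+$ fits within the same bounds.
\end{proof}

\begin{thebibliography}{RCCR18}

\bibitem[ACSZ23]{ACSZ23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence.
In \emph{FOCS}, 2023. arXiv:2304.09167.

\bibitem[AM15]{AM15}
A.~El Alaoui and M.~W. Mahoney.
Fast randomized kernel ridge regression with statistical guarantees.
In \emph{NIPS}, 2015.

\bibitem[BKL99]{BKL99}
A.~Blum, A.~Kalai, and J.~Langford.
Beating the hold-out: bounds for $K$-fold and progressive cross-validation.
In \emph{COLT}, 1999.

\bibitem[CETW25]{CETW25}
Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber.
Randomly pivoted Cholesky: practical approximation of a kernel matrix with few
entry evaluations.
\emph{Communications on Pure and Applied Mathematics}, 2025.

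\bibitem[CLM$^+$15]{CLM15}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation.
In \emph{ITCS}, 2015. arXiv:1408.5099.

\bibitem[CLV17]{CLV17}
D.~Calandriello, A.~Lazaric, and M.~Valko.
Distributed adaptive sampling for kernel matrix approximation.
In \emph{AISTATS}, 2017.

\bibitem[CMM17]{CMM17}
M.~B. Cohen, C.~Musco, and C.~Musco.
Input sparsity time low-rank approximation via ridge leverage score sampling.
In \emph{SODA}, 2017.

\bibitem[Epp26]{Epp26}
E.~N.~W. Epperly.
A new analysis of the randomly pivoted Cholesky algorithm.
arXiv:2608.20633, 2026.

\bibitem[GW01]{GW01}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization.
\emph{Discrete \& Computational Geometry}, 25, 2001.

\bibitem[MM17]{MM17}
C.~Musco and C.~Musco.
Recursive sampling for the Nystr\"om method.
In \emph{NIPS}, 2017. Numbering follows the full version, arXiv:1605.07583.

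\bibitem[RCCR18]{RCCR18}
A.~Rudi, D.~Calandriello, L.~Carratino, and L.~Rosasco.
On fast leverage score sampling and optimal learning.
In \emph{NeurIPS}, 2018. arXiv:1810.13258.

\bibitem[Tro15]{Tro15}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8(1--2), 2015.

\bibitem[WS01]{WS01}
C.~Williams and M.~Seeger.
Using the Nystr\"om method to speed up kernel machines.
In \emph{Advances in Neural Information Processing Systems 13}, 2001.

\end{thebibliography}

\appendix

\section{The ridge leverage score sampling bound}\label{app:sampling}

We use the intrinsic dimension form of the matrix Bernstein inequality,
specialized to symmetric matrices.

\begin{theorem}[Theorem 7.3.1 of \cite{Tro15}]\label{thm:bernstein}
Let $\bv Z$ be a finite sum of independent, symmetric, mean zero random matrices,
each of norm at most $R$. Suppose that $\E\bv Z^2\preceq\bv V$, and let
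$v=\norm{\bv V}>0$. Then for $t\ge\sqrt v+R/3$,
\[
\Pr[\norm{\bv Z}\ge t]\le\frac{8\tr\bv V}{v}\exp\Big(\frac{-t^2/2}{v+Rt/3}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\bv a_i=\bv M(X)^{-1/2}\bv b_i$ and $\bv A=\sum_{i\in X}\bv a_i\bv a_i^T$.
Then $\norm{\bv a_i}^2=l_i(X)\le\tilde l_i$, $\bv A\preceq\bv I$ and
$\tr\bv A\le\sigma$. Let $\xi_i$ indicate that $i$ is sampled. It suffices to show
that $\norm{\bv Z}\le1/2$, where
\[
\bv Z=\bv M(X)^{-1/2}\big(\bv M(\bv S)-\bv M(X)\big)\bv M(X)^{-1/2}
=\sum_{i:\,0<p_i<1}\Big(\frac{\xi_i}{p_i}-1\Big)\bv a_i\bv a_i^T .
\]
Here the terms with $p_i=1$ cancel, and $p_i=0$ forces $\bv a_i=\bv 0$.

Put $R=1/(16\log(\sigma/\delta))<1/48$. Each summand has mean zero and norm at most
$\norm{\bv a_i}^2/p_i\le R$, and its second moment is
$(1/p_i-1)\norm{\bv a_i}^2\,\bv a_i\bv a_i^T\preceq R\,\bv a_i\bv a_i^T$. So
$\E\bv Z^2\preceq R\bv A$. Let $\bv V$ be $R\bv A$ with one largest eigenvalue
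raised to $R$. Then $v=R$ and $\tr\bv V\le(\sigma+1)R\le2\sigma R$. Since
$\sqrt R+R/3<1/2$, Theorem~\ref{thm:bernstein} gives
\[
\Pr[\norm{\bv Z}\ge1/2]\le16\sigma\,e^{-3/(28R)}
=16\sigma(\delta/\sigma)^{12/7}\le16\cdot32^{-5/7}\,\delta<\tfrac32\delta .
\qedhere
\]
\end{proof}

\section{Corrections to the printed statement}\label{app:examples}

Nothing in this appendix is used in the proof. In both examples $\lambda=1$.

\subsection{The estimates must be capped}

The printed algorithm puts uncapped estimates inside
$\log(\sum_i\tilde l_i/\delta)$. The proof of \cite[Lemma~5]{MM17} replaces this sum
by the sum of the true scores, but the two can be arbitrarily far apart. Take
$\bv K=\mathrm{diag}(h,\frac1{n-1},\dots,\frac1{n-1})$ with $h\ge1$ and $n\ge2$, so
that $1\le\deff\le2$. With probability at least $1/4$, the half sample misses point
$1$ and at least half of the other points. Whatever the recursive call returns,
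every missed point has the uncapped estimate $\frac32\bv K_{i,i}$. The logarithm
then exceeds $\log h$, so for large $h$ every missed point has $p_i=1$. Thus at
least $n/2$ landmarks are returned with probability at least $1/4>3\delta$, while
the claimed bound does not grow with $n$.

\subsection{The landmark budget}

The expression $384\,\deff\log(\deff/\delta)$ is negative when $0<\deff<\delta$, so
some lower cutoff on $\deff$ is required. Our $\smax(\delta)$ equals this
expression when $\deff\ge1$. It never exceeds the budget of
\cite[Theorem~8]{MM17}, which has $\deff+1$ in place of $d$.

The costs must refer to this budget, and not to the number of columns that happen
to be drawn. Take $\bv K=\bv y\bv y^T$ with $\bv y=(h,1,\dots,1)^T$, so that each
$\bv b_i$ may be treated as the scalar $y_i$. Choose $\delta$ small, then $n$ large,
then $h$ large. Let $T_1\supseteq T_2$ be the first two half samples. With
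probability close to $1/4$, point $1$ lies in $T_1\setminus T_2$ and the output of
the call on $T_2$ approximates $T_2$. Since $1+|T_2|\le|T_1|$, the call on $T_1$
then has $\tilde l_i\ge\min\{1,y_i^2/|T_1|\}$. So it has $p_1=1$ and
$\sum_ip_i\ge16\log(1/\delta)$, and by Chebyshev's inequality it returns at least
$8\log(1/\delta)$ landmarks with probability close to $1$. The top call therefore
reads $\Omega(n\log(1/\delta))$ entries of $\bv K$. Yet its estimates are at most
$3/(2h^2)$ for $i\ge2$, so with probability close to $1$ it returns one column.

To state the costs in terms of the actual number of columns, pad the output with
arbitrary landmarks up to $\min\{n,\lfloor\smax(\delta)\rfloor\}$. By
\eqref{eq:residual} this can only decrease $\bv K-\bv{\tilde K}$, and no call ever
uses more than $n$ landmarks.

\end{document}
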